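# Separating disease onset from latent liability in bidirectional causal inference for binary outcomes

Claude

*Autonomous unpublished manuscript*

*Abstract:* Two diseases can affect each other through their latent liabilities, or through the onset of the diseases themselves. We show that onset effects can be separated from unknown nonlinear liability feedback using two binary outcomes and two continuous covariates, with no exclusion restriction and no model for the confounders. The feedback must be smooth and stable, with exponentially decaying curvature. The covariates must be independent of the confounders and enter linearly through an unknown nonsingular matrix, and one of them must raise both liabilities. They need full support, unless the confounders have a normal component.

If the onset effects are nonnegative, their presence and the total probability that one disease precipitates the other are identified under any equilibrium selection. If onsets are sequential and irreversible, the sign and the precipitation probability are identified in each direction. In either case, analytic feedback identifies both average causal effects. The proofs rest on a blind deconvolution theorem: two opposite curved wedges, blurred by one arbitrary probability law, determine the wedges and the law up to translation.

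## 1 Introduction

Chronic diseases often reinforce each other, and they can do so in two ways. Poor glucose control may damage the arteries long before diabetes is diagnosed, which is an effect of one latent *liability* on another. A heart attack may abruptly change medication and physical activity, which is an effect of disease *onset*. The distinction matters for prevention. Averting the event while leaving the liability unchanged removes the second effect and not the first.

Instrumental variable (IV) methods have difficulty with this distinction. An instrument for a disease acts through its liability, so any liability effect violates the exclusion restriction (ER) for the binary exposure. Burgess and Labrecque (2018) therefore recommend interpreting Mendelian randomization with a dichotomized exposure in terms of the underlying continuous variable. Recent bidirectional methods also work on that scale. Mo and Zhao (2026) identify linear feedback between traits from independent non-Gaussian genetic effects. Deng, Shuai and Luo (2026), the starting point of this paper, identify linear feedback between the liabilities of two binary outcomes. They use two valid IVs and independent normal errors of equal variance, and study departures from these assumptions by sensitivity analysis. They interpret their findings in terms of the onset of heart disease, but the binary variables in their model have no causal effects.

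Heckman (1978) included both channels in a linear normal model, subject to a coherency condition that rules out mutual onset effects. Effects of binary states have since been identified in triangular models (Vytlacil and Yildiz, 2007) and in games (Tamer, 2003; Kline, 2016), using excluded regressors. Khan, Maurel and Zhang (2023) replace one exclusion by a factor structure. These models contain no unknown nonlinear effect of one latent variable on the other. Matzkin (2012) identifies nonparametric simultaneity among latent variables, again using excluded regressors. To our knowledge, no earlier result separates onset effects from nonparametric liability feedback.

This paper makes three contributions. First, we identify onset effects in both directions when the feedback functions, the confounder law and all direct effects of the covariates are unknown, under Assumptions 1–3 below. An onset effect is a jump at a threshold, as in a regression discontinuity design (Hahn, Todd and van der Klaauw, 2001), but here neither running variable is observed. Second, we prove the deconvolution theorem that makes this possible. Third, we give an estimator that is consistent under sequential onset, full support and a compactness condition, and we show by examples where identification stops.

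Section 2 presents the model and the main results. Section 3 examines the assumptions, and Section 4 concludes. All proofs are in the Supplementary Materials at the end.

## 2 Notation and Framework

### 2.1 Binary bidirectional model with onset effects

We observe binary outcomes $X,Y$ and covariates $C=(Z,W)^{\mathrm T}$. Other covariates can be conditioned on. The liabilities $X^\circ,Y^\circ$ and the confounders $U,V$ are unobserved, and

$$
\begin{aligned}
X^\circ&=g(Y^\circ)+\tau_{y\to x}Y+\xi_1, &\qquad \xi_1&=\mu_{xz}Z+\delta W+U,\\
Y^\circ&=h(X^\circ)+\tau_{x\to y}X+\xi_2, & \xi_2&=\eta Z+\mu_{yw}W+V.
\end{aligned}\tag{2.1}
$$

The functions $g,h$ are the liability effects, and the constants $\tau_{x\to y},\tau_{y\to x}$ are the onset effects. Intercepts are absorbed in $(U,V)$, so that $g(0)=h(0)=0$. We write $\xi=MC+(U,V)^{\mathrm T}$, where $M$ has rows $(\mu_{xz},\delta)$ and $(\eta,\mu_{yw})$.

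A disease begins when its liability becomes positive. Let $X(y)$ indicate that $X^\circ>0$ when the statuses on the right of (2.1) are set to $(0,y)$. Define $Y(x)$ in the same way, with statuses $(x,0)$. Under Assumption 1 below, $s\mapsto s-g\{h(s)+\xi_2\}$ is an increasing bijection. The liabilities are therefore uniquely determined, and evaluating this map at $s=0$ gives the first of the formulas

$$
X(y)=\mathbb I\{\xi_1+g(\xi_2)+\tau_{y\to x}\,y>0\},\qquad
Y(x)=\mathbb I\{\xi_2+h(\xi_1)+\tau_{x\to y}\,x>0\}.\tag{2.2}
$$

The second follows by symmetry. The model of Deng, Shuai and Luo (2026) has linear $g,h$ and no onset effects.

### 2.2 Assumptions

**Assumption 1 (Smooth stable feedback).** *The functions $g,h$ are $C^2$, $\sup|g'|\,\sup|h'|<1$, and $|g''(t)|+|h''(t)|=O(e^{-\kappa|t|})$ for some $\kappa>0$.*

The tail condition allows logistic curves, natural cubic splines, and every $C^2$ function that is linear on each side of some unknown bounded interval.

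**Assumption 2 (Covariates).**

1. *$C$ is independent of $(U,V)$, and $\det M\neq0$.*
2. *$\inf(\delta+\mu_{yw}g')>0$ and $\inf(\mu_{yw}+\delta h')>0$.*
3. *$C$ has a Lebesgue density. Either it is positive almost everywhere, or it is positive on a nonempty open set and $(U,V)$ is the sum of a nondegenerate normal vector and an arbitrary independent vector.*

All four entries of $M$ are unknown and may be nonzero. Nonsingularity says only that the two covariates do not act in the same proportions on both equations.

Part 2 says that $W$ raises both liabilities, as age or body mass index might. Any known direction with this property will do, after a linear change of covariates. With full support, the law of $(U,V)$ is unrestricted: it needs no density and no moments, and its characteristic function may have zeros.

By part 2, there are thresholds depending only on $(Z,U,V)$ such that

$$X(y)=\mathbb I\{W>T_X(y)\},\qquad Y(x)=\mathbb I\{W>T_Y(x)\}.$$

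**Assumption 3 (Onset rule).** *At least one of the following holds.*

*(a) Equilibrium. Both onset effects are nonnegative, $X=X(Y)$ and $Y=Y(X)$.*

*(b) Sequential onset. If $T_X(0)\le T_Y(0)$, then $X=X(0)$ and $Y=X(0)Y(1)$. Otherwise $Y=Y(0)$ and $X=Y(0)X(1)$.*

Under (a), both $(0,0)$ and $(1,1)$ may be solutions, and the choice between them may depend on anything. Under (b), a person starts healthy, $W$ rises to its present level, and a disease stays once acquired. This rule allows onset effects of either sign. When both are nonnegative, it selects the smallest solution in (a). Under neither rule can a disease trigger its own onset.

Our main estimands are the *precipitation probabilities*

$$
\Delta_{x\to y}=\mathrm{pr}\{T_Y(1)<T_X(0)<T_Y(0)\},\qquad
\Delta_{y\to x}=\mathrm{pr}\{T_X(1)<T_Y(0)<T_X(0)\}.
$$

The first is the proportion of people in whom, as $W$ rises, $X$ comes first and its onset pushes $Y$ over the threshold. If $\tau_{x\to y}\ge0$, it equals the mean of $Y(1)-Y(0)$ when each person is placed at their own threshold $W=T_X(0)$. It does not depend on the scales of the liabilities.

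### 2.3 Identification

A quantity is *identified* if it takes the same value in any two structures that satisfy the stated assumptions and give the same law of $(X,Y,C)$.

**Theorem 1.** *Suppose that Model (2.1) and Assumptions 1–3 hold.*

*(i) Whether $\tau_{x\to y}=\tau_{y\to x}=0$ is identified, and so is $\Delta_{x\to y}+\Delta_{y\to x}$.*

*(ii) Under Assumption 3(b), the sign of each onset effect (positive, zero or negative) is identified. So are $\Delta_{x\to y}$, $\Delta_{y\to x}$ and the law of $N=M^{-1}(U,V)^{\mathrm T}$.*

*(iii) If $g$ and $h$ are real analytic, the joint law of $\{X(0),X(1),Y(0),Y(1),C\}$ is identified under either onset rule. In particular, so are $\mathbb E\{Y(1)-Y(0)\}$ and $\mathbb E\{X(1)-X(0)\}$.*

The proof is geometric. Call a function $f$ *regular* if it is $C^2$ and $f''(z)=O(e^{-\kappa|z|})$ for some $\kappa>0$. A *right wedge* is a set

$$R=\{(z,w):z>z_*,\ a(z)<w<b(z)\},$$

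where $a,b$ are regular, $a(z_*)\le b(z_*)$ and $\inf(b'-a')>0$. Its *tip* is $(z_*,a(z_*))$. It is *sharp* if $a(z_*)=b(z_*)$, and *blunt* otherwise. A *left wedge* is a set $-R$.

Section A.1 shows that, after a choice of sign for $Z$, the outcome is $(1,0)$ when $C+N$ lies in a right wedge and $(0,1)$ when it lies in a left wedge. Liability feedback bends these wedges, but by itself leaves them sharp and touching. A positive onset effect pulls them apart, and a negative one blunts a tip. The data show both wedges blurred by the unknown law of $N$.

**Theorem 2.** *Let $R,\tilde R$ be right wedges, $S,\tilde S$ left wedges, and $N,\tilde N$ arbitrary random vectors in $\mathbb R^2$. Suppose that, for almost every $c\in\mathbb R^2$,*

$$
\mathrm{pr}(c+N\in R)=\mathrm{pr}(c+\tilde N\in\tilde R),\qquad
\mathrm{pr}(c+N\in S)=\mathrm{pr}(c+\tilde N\in\tilde S).
$$

*Then there is $t\in\mathbb R^2$ such that $\tilde R=R+t$, $\tilde S=S+t$, and $\tilde N$ has the law of $N+t$.*

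Because the wedges point in opposite directions, the ratio of the two characteristic functions extends to opposite complex half-planes. This forces the ratio to be rational. The two indicator functions then satisfy a differential equation, which forces them to agree.

Several ingredients have precedents. That two of the four outcomes are free of equilibrium selection is familiar from Bresnahan and Reiss (1991) and Tamer (2003). Cancelling a common factor between two channels is standard in blind deconvolution (Xu et al., 1995). Gassiat, Le Corff and Lehéricy (2022) use analyticity of a signal's transform to avoid assumptions on the noise, for a different class of signals. Joining two half-planes is the Wiener–Hopf argument (Noble, 1958).

### 2.4 Estimation

Fix $B>1$. Let $\Theta_B$ consist of all $\theta=(g,h,\tau_{x\to y},\tau_{y\to x},M)$ with $g(0)=h(0)=0$ such that:

- the onset effects, the entries of $M$, and $g',h'$ are bounded by $B$ in absolute value;
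- $|\det M|$, $1-\sup|g'|\sup|h'|$ and the two infima in Assumption 2 are at least $1/B$;
- $g'',h''$ are $B$-Lipschitz and bounded in absolute value by $Be^{-|t|/B}$.

Let $p_{xy}(c;\theta,F)$ be the probability of outcome $(x,y)$ at $C=c$ under rule 3(b), when $N$ has law $F$. Given $n$ independent observations, let $(\hat\theta,\hat F)$ minimize

$$
\frac1n\sum_{i=1}^n\sum_{x,y}\{\mathbb I(X_i=x,Y_i=y)-p_{xy}(C_i;\theta,F)\}^2
$$

to within $1/n$, over $\Theta_B$ and all probability laws $F$. Compute $\hat\Delta_{x\to y}$ and $\hat\Delta_{y\to x}$ from $(\hat\theta,\hat F)$ and the empirical law of $Z$.

**Proposition 1.** *Suppose that Assumptions 1, 2 and 3(b) hold, the density of $C$ is positive almost everywhere, and the true $\theta$ lies in $\Theta_B$. Then, almost surely, $\hat\Delta_{x\to y}\to\Delta_{x\to y}$, $\hat\Delta_{y\to x}\to\Delta_{y\to x}$, and $\hat F$ converges weakly to the law of $N$.*

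## 3 Sensitivity Analysis

### 3.1 Sensitivity to Assumptions 1–3

The next result shows that three of the restrictions cannot simply be removed.

**Proposition 2.**

*(i) Suppose that $\mu_{xz}=\eta=0$, so that $M$ is singular, and that the remaining assumptions hold with rule 3(b). Then the data are reproduced by a structure with $g=h=0$ and no onset effects.*

*(ii) Under Assumptions 1, 2 and 3(a) alone, whether $\tau_{x\to y}=0$ is not identified.*

*(iii) Theorem 2 is false if the boundaries are only required to have bounded first and second derivatives.*

Thus the second covariate is essential. Assigning an onset effect to a direction also requires a further condition, such as sequential onset or analyticity.

### 3.2 Sensitivity to the ER assumption

Theorem 1 needs no sensitivity parameter for the ER. The liability effects behave differently. If $\mu_{xz}$ and $\mu_{yw}$ are positive, we may rescale the liabilities to make both equal to one. Specifying $M$ then means specifying the direct effects $(\delta,\eta)$, and valid IVs correspond to $\delta=\eta=0$.

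**Proposition 3.** *Suppose that Assumptions 1–3 hold.*

*(i) Let $M$ be specified. Under rule 3(b), the law of $(U,V)$ and the restrictions of $g,h$ to $(-\infty,0]$ are identified. If $g,h$ are real analytic, then under either rule $g$, $h$, both onset effects and the law of $(U,V)$ are identified.*

*(ii) Let $M$ be unspecified and $g,h$ linear. Then every pair of slopes whose product has absolute value less than one is compatible with the data.*

## 4 Summary

Under Assumptions 1–3, two binary outcomes reveal whether the diseases themselves affect each other, beyond what smooth liability feedback, direct covariate effects and unmeasured confounding can explain. Onset effects need no ER in this model, whereas liability effects are not identified without information on $M$. The identifying restriction is that two continuous covariates shift the same two inputs as the confounders, and do so linearly.

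Several questions remain. Our results do not cover a binary covariate, such as the stroke indicator used by Deng, Shuai and Luo (2026). We have proved consistency but no rate, and rates may be slow because the problem involves deconvolution. Finite-sample performance, nonlinear covariate effects and systems of more than two diseases have not been studied here.

## Supplementary Materials

### A.1 Geometry of the model

Replacing $Z$ by $-Z$ changes the sign of $\det M$. We take $\det M>0$, and Section A.3 shows that this sign is identified.

Since $\xi=M(C+N)$, Assumption 2 and the implicit function theorem give $C^2$ functions $a_y,b_x$ on $\mathbb R$ with

$$
T_X(y)=a_y(Z+N_1)-N_2,\qquad T_Y(x)=b_x(Z+N_1)-N_2.\tag{A.1}
$$

Their graphs are the images under $M^{-1}$ of the curves

$$
\xi_1+g(\xi_2)+\tau_{y\to x}y=0,\qquad \xi_2+h(\xi_1)+\tau_{x\to y}x=0.\tag{A.2}
$$

They are analytic if $g,h$ are. Differentiation gives

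$$
a_y'=-\frac{\mu_{xz}+\eta g'}{\delta+\mu_{yw}g'},\qquad
b_x'=-\frac{\eta+\mu_{xz}h'}{\mu_{yw}+\delta h'},\qquad
b_x'-a_y'=\frac{(1-g'h')\det M}{(\delta+\mu_{yw}g')(\mu_{yw}+\delta h')}.
$$

Hence $\inf(b_x'-a_y')>0$. The arguments of $g'$ and $h'$ in these formulas satisfy

$$
\frac{d}{dz}\{\eta z+\mu_{yw}a_y(z)\}=\frac{-\det M}{\delta+\mu_{yw}g'},\qquad
\frac{d}{dz}\{\mu_{xz}z+\delta b_x(z)\}=\frac{\det M}{\mu_{yw}+\delta h'}.\tag{A.3}
$$

Both derivatives are bounded and bounded away from zero. Differentiating once more and using Assumption 1 shows that all four functions are regular.

The graphs of $a_0$ and $b_0$ cross only at the origin. Let $z_x$ and $z_y$ be the unique solutions of $a_0=b_1$ and $a_1=b_0$, respectively. Since $b_1(0)$ has the sign of $-\tau_{x\to y}$, the number $z_x$ has the sign of $\tau_{x\to y}$. Similarly, $z_y$ has the sign of $-\tau_{y\to x}$. Put $z_+=\max(z_x,0)$ and $z_-=\min(z_y,0)$, and define

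$$
R_{10}=\{z>z_+,\ a_0(z)<w<b_1(z)\},\qquad
R_{01}=\{z<z_-,\ b_0(z)<w<a_1(z)\}.
$$

These are a right wedge and a left wedge. The first is blunt exactly when $\tau_{x\to y}<0$, and the second exactly when $\tau_{y\to x}<0$.

Under rule 3(a), the outcome $(1,0)$ implies $X(0)=1$ and $Y(1)=0$. Conversely, $X(0)=1$ implies $X(1)=1$, hence $X=1$ and $Y=Y(1)$. Under rule 3(b), the outcome $(1,0)$ means that $X(0)=1$, $Y(1)=0$ and $Z+N_1\ge0$. The outcome $(0,1)$ is symmetric. Boundaries have probability zero because $C+N$ has a density. Under either rule, therefore,

$$
\mathrm{pr}(X=x,Y=y\mid C=c)=\mathrm{pr}(c+N\in R_{xy}),\qquad (x,y)=(1,0),(0,1),\tag{A.4}
$$

for almost every $c$ under the law of $C$. Under rule 3(b), (A.4) also holds for $(0,0)$, with $R_{00}=\{w<m(z)\}$ and $m=\min(a_0,b_0)$. Finally, (A.1) gives

$$
\Delta_{x\to y}=\mathrm{pr}(0<Z+N_1<z_+),\qquad \Delta_{y\to x}=\mathrm{pr}(z_-<Z+N_1<0).\tag{A.5}
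$$

### A.2 Proof of Theorem 2

Translate $(\tilde R,\tilde S,\tilde N)$ so that $R$ and $\tilde R$ have the same tip. We show that the two triples then coincide. Choose one decay rate $\kappa$ for all eight boundary functions.

**Step 1: the limiting slopes agree.** Let $s_a<s_b$ be the limits of $a',b'$ at $+\infty$, and let $\Gamma=\{z>0,\ s_az<w<s_bz\}$. For $c\notin\partial\Gamma$, dominated convergence gives

$$\mathrm{pr}(kc+N\in R)\to\mathbb I(c\in\Gamma)\qquad(k\to\infty).\tag{A.6}$$

For almost every $c$, the hypothesis holds at $kc$ for all positive integers $k$. Thus $R$ and $\tilde R$ have the same limiting slopes. The same is true of $S$ and $\tilde S$.

**Step 2: the unknown laws cancel.** For $\zeta=(\lambda,\omega)\in\mathbb C^2$ and $p=(z,w)$, write $\zeta\cdot p=\lambda z+\omega w$. Define

$$
D(\zeta)=(\lambda+s_a\omega)(\lambda+s_b\omega),\qquad
\Omega_r=\{\zeta:\operatorname{Re}(\lambda+s_a\omega)>-r,\ \operatorname{Re}(\lambda+s_b\omega)>-r\}.
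$$

On $\Omega_0$, put $K_R(\zeta)=D(\zeta)\int_Re^{-\zeta\cdot p}\,dp$.

The functions $a,b$ approach their asymptotes at rate $O(e^{-\kappa z})$. Let $q$ be the point where the asymptotes meet, and put $\nu=\mathbb I_R-\mathbb I_{q+\Gamma}$. Outside a bounded set, $\nu$ is supported on two strips of width $O(e^{-\kappa z})$ along the asymptotes. Since $\int_\Gamma e^{-\zeta\cdot p}dp=(s_b-s_a)/D(\zeta)$,

$$
K_R(\zeta)=(s_b-s_a)e^{-\zeta\cdot q}+D(\zeta)\int\nu(p)e^{-\zeta\cdot p}\,dp .
$$

This formula extends $K_R$ holomorphically to the convex set $\Omega_\kappa\supset i\mathbb R^2$, with $K_R(0)=s_b-s_a>0$. For a left wedge, put $K_S(\zeta)=K_{-S}(-\zeta)$.

Let $G$ be the law of $-N$, so that $\mathrm{pr}(c+N\in R)=(\mathbb I_R*G)(c)$. In the sense of distributions,

$$D(\partial)(\mathbb I_R*G)=(s_b-s_a)\,G(\cdot-q)+D(\partial)(\nu*G).$$

Its Fourier transform is $K_R\varphi$, where $\varphi(\zeta)=\mathbb Ee^{\zeta\cdot N}$ for $\zeta\in i\mathbb R^2$. By Step 1, the same operator $D$ serves for $\tilde R$. Treating the left wedges in the same way, we obtain

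$$
K_R\,\varphi=K_{\tilde R}\,\tilde\varphi,\qquad K_S\,\varphi=K_{\tilde S}\,\tilde\varphi\qquad\text{on }i\mathbb R^2.\tag{A.7}
$$

All factors are nonzero near the origin. Holomorphic functions that agree near the origin in $i\mathbb R^2$ have the same Taylor series. Hence, on a complex ball about the origin,

$$
\rho:=\frac{K_R}{K_{\tilde R}}=\frac{K_S}{K_{\tilde S}}\quad\text{is holomorphic, and }\rho(0)=1.\tag{A.8}
$$

**Step 3: $\rho$ is rational along lines.** Choose $\epsilon_0>0$ such that $1+\epsilon f'\ge1/2$ for all eight boundary functions $f$ and all $\epsilon\in(0,\epsilon_0)$. Fix such an $\epsilon$. For $\operatorname{Re}\lambda>0$,

$$
\int_Re^{-\lambda(z+\epsilon w)}\,dz\,dw=\frac{I_a-I_b}{\epsilon\lambda},\qquad
I_f=\int_{z_*}^\infty e^{-\lambda\{z+\epsilon f(z)\}}\,dz .
$$

Put $t_f=z_*+\epsilon f(z_*)$. Integration by parts gives

$$
\lambda I_f=\frac{e^{-\lambda t_f}}{1+\epsilon f'(z_*)}
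-\int_{z_*}^\infty\frac{\epsilon f''(z)}{\{1+\epsilon f'(z)\}^2}\,e^{-\lambda\{z+\epsilon f(z)\}}\,dz .
$$

After the substitution $u=z+\epsilon f(z)-t_f$, the last integral is $e^{-\lambda t_f}$ times the Laplace transform of a function in $L^1(0,\infty)$. Such a transform is continuous on $\operatorname{Re}\lambda\ge0$ and tends to zero there as $|\lambda|\to\infty$, by the Riemann–Lebesgue lemma. Since $t_b\ge t_a$,

$$
K_R(\lambda,\epsilon\lambda)=\frac{(1+\epsilon s_a)(1+\epsilon s_b)}{\epsilon}\,e^{-\lambda t_a}
\left\{\frac1{1+\epsilon a'(z_*)}-\frac{e^{-\lambda(t_b-t_a)}}{1+\epsilon b'(z_*)}+o(1)\right\}\tag{A.9}
$$

as $|\lambda|\to\infty$ in the closed right half-plane. There $|e^{-\lambda(t_b-t_a)}|\le1$, and $b'(z_*)>a'(z_*)$. So for large $|\lambda|$, the modulus of the expression in braces lies between two positive constants.

Let $\rho_\epsilon(\lambda)=\rho(\lambda,\epsilon\lambda)$. For some $\kappa'>0$, the first ratio in (A.8) extends $\rho_\epsilon$ meromorphically to $\operatorname{Re}\lambda>-\kappa'$, and the second extends it to $\operatorname{Re}\lambda<\kappa'$. The extensions agree near zero, and hence on the common strip. Thus $\rho_\epsilon$ is meromorphic on $\mathbb C$.

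Apply (A.9) to $R$ and $\tilde R$, which share $t_a$, and then to $-S$ and $-\tilde S$. For some real $s$ and all large $|\lambda|$,

$$
|\rho_\epsilon(\lambda)|\asymp1\quad(\operatorname{Re}\lambda\ge0),\qquad
|\rho_\epsilon(\lambda)|\asymp|e^{s\lambda}|\quad(\operatorname{Re}\lambda\le0).
$$

So $\rho_\epsilon$ has finitely many zeros and poles. Dividing by a rational function with the same zeros and poles leaves an entire function of exponential type with no zeros. By Hadamard's theorem, this function is a constant times $e^{\gamma\lambda}$. The first bound, applied along the positive real and imaginary axes, forces $\gamma=0$. Hence $\rho_\epsilon$ is rational.

**Step 4: $\rho$ is rational in both variables.** We use Kronecker's Hankel matrix argument. Write $\rho(\lambda,\epsilon\lambda)=\sum_{k\ge0}r_k(\epsilon)\lambda^k$, where each $r_k$ is a polynomial. Since $(0,\epsilon_0)$ is uncountable, there is an integer $d$ such that, for infinitely many $\epsilon$, $\rho_\epsilon$ is a ratio of polynomials of degree at most $d$. For these $\epsilon$, the coefficients of the denominator give a linear dependence among the columns of

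$$\big(r_{k-j}(\epsilon)\big)_{k>d,\ 0\le j\le d}.$$

Every minor of order $d+1$ is thus a polynomial with infinitely many zeros, and vanishes identically. The columns are therefore dependent over the field $\mathbb C(\epsilon)$. So there are polynomials $q_0,\dots,q_d$, not all zero, with $\sum_jq_jr_{k-j}=0$ for all $k>d$.

It follows that $\{\sum_jq_j(\epsilon)\lambda^j\}\rho(\lambda,\epsilon\lambda)$ is a polynomial in $(\lambda,\epsilon)$. Substitute $\epsilon=\omega/\lambda$, clear denominators and cancel common factors. This gives coprime nonzero polynomials $P,Q$ with $P\rho=Q$ near the origin.

Suppose that $P(0)=0$. A polynomial in two complex variables has no isolated zeros, so $P$ has infinitely many zeros near the origin, and each is a zero of $Q$. This contradicts Bézout's theorem. Hence $P(0)=Q(0)\neq0$.

**Step 5: the wedges and the laws agree.** By analytic continuation, $PK_R=QK_{\tilde R}$ on $\Omega_\kappa$. Divide by $D$ on $\Omega_0$. Uniqueness of the Laplace transform gives

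$$P(\partial)\,\mathbb I_R=Q(\partial)\,\mathbb I_{\tilde R}$$

as distributions. Off the closed null set $\partial R\cup\partial\tilde R$, both indicators are locally constant, and the equation reads $P(0)\mathbb I_R=Q(0)\mathbb I_{\tilde R}$. Hence $R=\tilde R$.

Now $\rho\equiv1$, so $K_S=K_{\tilde S}$ and $S=\tilde S$. On $i\mathbb R^2$, the function $K_R$ is real analytic and not identically zero, so it is nonzero on a dense set. By (A.7) and continuity, $\varphi=\tilde\varphi$. ∎

### A.3 Proof of Theorem 1

Take two structures with the same observed law. We first claim that the right sides of (A.4) agree for almost every $c\in\mathbb R^2$. With full support this is immediate. Otherwise each is a bounded function convolved with a normal density. Both are then real analytic, and they agree on an open set.

The limiting cone of $R_{10}$ in (A.6) lies in $\{z>0\}$ if $\det M>0$, and in $\{z<0\}$ if $\det M<0$. The two determinants therefore have the same sign, which we take to be positive. By Theorem 2, the triples $(R_{10},R_{01},\text{law of }N)$ of the two structures differ by a common translation $t$.

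*(i)* By Section A.1, both onset effects vanish exactly when both wedges are sharp and have the same tip. By (A.5),

$$\Delta_{x\to y}+\Delta_{y\to x}=\mathrm{pr}(z_-<Z+N_1<z_+).$$

Neither the criterion nor this probability changes under a common translation.

*(ii)* Translate the second structure's curves and noise by $-t$. The wedges and the laws of $N$ now coincide. The functions $m$ and $\tilde m$ agree outside $[z_-,z_+]$, because there they are the lower edges of the wedges. Hence $f=\mathbb I_{R_{00}}-\mathbb I_{\tilde R_{00}}$ is bounded and has compact support.

Equation (A.4) for the outcome $(0,0)$ gives $f*G=0$. The Fourier transform of $f$ is entire and vanishes near the origin, where $\varphi\ne0$. So $f=0$ almost everywhere, and $m=\tilde m$.

The only corner of the graph of $m$ is at the origin, and that of $\tilde m$ is at $-t$. Thus $t=0$. The law of $N$ and the numbers $z_\pm$ are therefore identified, and (A.5) gives both precipitation probabilities. Finally, $\tau_{x\to y}$ is positive if $z_+>0$, negative if $R_{10}$ is blunt, and zero otherwise. The other direction is symmetric.

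*(iii)* Up to the common translation, the wedges determine each of $a_0,a_1,b_0,b_1$ on a half-line. By analyticity, they determine them everywhere. Translating the four graphs and $N$ together leaves the thresholds in (A.1) unchanged. Since $N$ is independent of $C$, the joint law of the thresholds and $C$ is identified, and it determines that of the potential outcomes and $C$. ∎

### B Proof of Proposition 1

By the Arzelà–Ascoli theorem, $\Theta_B$ is compact under local uniform convergence of $g,h$ and their first two derivatives. The four threshold curves have a common Lipschitz constant and depend continuously on $\theta$, locally uniformly.

Under rule 3(b), every translate of an outcome region is a Boolean combination of one vertical half-plane and four Lipschitz epigraphs. These sets and their pairwise intersections have finite $L^1$ bracketing numbers under the law of $C$. To see this, restrict to a large square, approximate the truncated graphs uniformly by a finite family, and use the absolute continuity of $C$.

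Expanding the square writes the criterion in terms of $F$- and $F\otimes F$-mixtures of empirical means of such indicators, some multiplied by an outcome indicator. The criterion therefore converges to its expectation almost surely, uniformly in $(\theta,F)$. Consequently the fitted probabilities converge to the true ones in mean square.

Fix a sample path on which this holds and on which the empirical law of $Z$ converges. From any subsequence, extract a further one along which $\hat\theta\to\theta^*$ and the fitted probabilities converge Lebesgue almost everywhere.

Given $\epsilon>0$, use (A.6) to choose points of convergence $c,c'$ at which the true probabilities of $(1,0)$ and $(0,1)$, respectively, exceed $1-\epsilon$. Eventually,

$$\hat F\{(\hat R_{10}-c)\cap(\hat R_{01}-c')\}>1-2\epsilon .$$

This intersection of opposite wedges lies in a bounded set that does not depend on $\theta\in\Theta_B$. Hence the laws $\hat F$ are tight, and we may assume that they converge weakly to some $F^*$.

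By Fubini's theorem, for almost every $c$, the law $F^*$ gives no mass to the boundaries of the limiting regions translated by $-c$. So $(\theta^*,F^*)$ reproduces the true probabilities. By the proof of Theorem 1(ii), $F^*$ is the true law of $N$, and $\theta^*$ has the true values of $z_\pm$. Since $Z+N_1$ has a density, (A.5) gives convergence of both estimated precipitation probabilities. The subsequence was arbitrary. ∎

### C.1 Proof of Proposition 2

*(i)* The four thresholds are now functions of $(U,V)$ alone. Rule 3(b) gives $X=\mathbb I(W>L_X)$ and $Y=\mathbb I(W>L_Y)$ for two further such functions. For example, if $T_X(0)\le T_Y(0)$, then $L_X=T_X(0)$ and $L_Y=\max\{T_X(0),T_Y(1)\}$. The same outcomes arise from $\delta=\mu_{yw}=1$ and confounders $(-L_X,-L_Y)$, with all other effects zero.

In the next two examples, let $\mu_{xz}=2$ and $\delta=\eta=\mu_{yw}=1$, and let $C$ be standard normal.

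*(ii)* Let $k$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put

$$Y=\mathbb I\{\xi_2+k(\xi_1)>0\},\qquad X=\mathbb I(\xi_1+Y>0).$$

These outcomes come from the structure with $g=0$, $h=k-1$, $\tau_{y\to x}=1$, $\tau_{x\to y}=0$ and confounders $(U,V+1)$.

They also satisfy $Y=\mathbb I(\xi_2+X>0)$. If $X\ne Y$, this holds because $k(\xi_1)=X$. If $X=Y$, it holds because $0\le k\le1$. The same outcomes are therefore an equilibrium of the structure with $g=h=0$, $\tau_{y\to x}=\tau_{x\to y}=1$ and confounders $(U,V)$.

*(iii)* Take no onset effects, $g=0$ and $h(t)=\sin(2\pi t)/(4\pi)$. Let $U$ be uniform on $(0,1)$ and independent of $V$. For every real $s$, the pairs

$$\big(\mathbb I(s+U>0),\,h(s+U)\big)\qquad\text{and}\qquad\big(\mathbb I(s+U>0),\,h(-U)\big)$$

have the same law. If $s\notin(-1,0)$, the indicator is constant and both arguments are uniform modulo one. If $s\in(-1,0)$, then given $s+U>0$, both $s+U$ and $1-U$ are uniform on $(0,1+s)$. Given the complementary event, both $s+U$ and $-U$ are uniform on $(s,0)$.

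Thus the structure with $\tilde h=0$ and confounders $(U,V+h(-U))$ gives the same conditional probabilities. Its wedges have straight edges, while the original wedges do not. ∎

### C.2 Proof of Proposition 3

*(i)* Under rule 3(b), Section A.3 identifies the law of $N$, the function $a_0$ on $[0,\infty)$, and $b_0$ on $(-\infty,0]$. By (A.2) and (A.3), $M$ maps these two graphs onto $\{(-g(t),t):t\le0\}$ and $\{(t,-h(t)):t\le0\}$. Also $(U,V)^{\mathrm T}=MN$.

In the analytic case, all four graphs and the law of $N$ are identified up to a common translation. This translation is zero, because $a_0$ and $b_0$ cross only at the origin. Applying $M$ recovers the curves (A.2), and hence $g$, $h$ and both onset effects.

*(ii)* Let $A$ have rows $(1,g')$ and $(h',1)$, and define $\tilde A$ in the same way from the proposed slopes. By (2.2), the thresholds depend on the structure only through $AM$, $A(U,V)^{\mathrm T}$ and the onset effects. Take

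$$\tilde M=\tilde A^{-1}AM,\qquad (\tilde U,\tilde V)^{\mathrm T}=\tilde A^{-1}A(U,V)^{\mathrm T},$$

and keep the onset effects. The thresholds are unchanged, and Assumptions 1–3 continue to hold. ∎
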